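# Cryptographic Lower Bounds on the Experiments Needed to Learn Causal Trees Efficiently

Claude

*Autonomous unpublished manuscript*

## Abstract

Under a faithfulness assumption, a Boolean causal tree with $p$ inputs, latent internal variables and degree $k$ can be PAC-learned from random examples and $p^{k+O(1)}$ exact experiments. We show that the exponent must grow linearly with $k$ for every polynomial-time learner, assuming that formulas of logarithmic depth can compute pseudorandom functions. For every fixed $k\ge5$ and $\gamma>0$, no such learner handles all trees of degree $k$ with $p^{\lfloor (k-1)/2\rfloor-\gamma}$ experiments, whatever the form of its hypothesis. For deterministic trees we obtain the exponent $\lfloor (k+2)/4\rfloor-\gamma$. For deterministic faithful trees with $k\ge40$ we obtain $k/10-3$. We also show that the construction behind the first bound cannot be improved by more than an additive constant in the exponent.

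## Introduction

Experiments can reveal causal structure that observation leaves undetermined (Pearl 2009). They can also make learning computationally feasible. Since an experiment usually costs much more than an observation, we ask how many experiments an efficient learner needs when observations are plentiful.

Tadepalli and Russell (2021) study causal trees in which only the $p$ leaves can be manipulated and only the root is observed. Under a faithfulness assumption, their algorithm learns trees of degree $k$ by testing every set of up to $k$ subtrees, which takes $p^{k+O(1)}$ experiments. Deterministic causal trees are read-once formulas. Extending Angluin, Hellerstein, and Karpinski (1993), Bshouty, Hancock, and Hellerstein (1995) learn these without faithfulness, using $O(p^{k+2})$ membership queries together with equivalence queries. Yet the model has only $O(2^kp)$ table entries, and the factor $p^k$ disappears when the tree is known (Tadepalli and Russell 1998). One might hope to remove it in general.

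Existing lower bounds leave this hope open. Read-once formulas are as hard to predict from examples as general formulas (Pitt and Warmuth 1990), but that reduction does not survive queries. The hardness results that allow queries use formulas that read variables repeatedly (Kharitonov 1993; Angluin and Kharitonov 1995). Certifying a read-once function exactly can take $\Theta(p^k)$ test points (Voronenko 2007; Chistikov 2012), but the witness is a disjunction, which is easy to predict.

We prove the following bounds for polynomial-time learners, for fixed $k$ and any $\gamma>0$. They hold if formulas of logarithmic depth can compute pseudorandom functions, and hence if factoring Blum integers is hard.

| Trees of degree $k$ | Experiments that do not suffice | Known upper bound |
|---|---|---|
| All, $k\ge5$ | $p^{\lfloor (k-1)/2\rfloor-\gamma}$ | |
| Deterministic, $k\ge5$ | $p^{\lfloor (k+2)/4\rfloor-\gamma}$ | $O(p^{k+2})$ |
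| $p^{-\gamma}$-faithful, $k\ge40$ | $p^{k/10-3}$ | $p^{k+O(1)}$ |

Thus the optimal exponent is $\Theta(k)$ in the settings of both earlier algorithms. In particular, no learner runs in time polynomial in the size of the model uniformly in $k$.

Our proofs hide a small tree that computes a hard function among many nodes that detect tampering. An experiment that does not merely imitate an example is uninformative unless it guesses many inputs of one hidden part at once. The difficulty is that a Boolean latent node has a single bit with which to report both its value and any tampering. We show that it can do both for up to about $k/2$ altered inputs.

The copying of variables comes from Pitt and Warmuth (1990), and the strategy of making queries uninformative from Angluin and Kharitonov (1995). Circuits that propagate evidence of tampering appear in Ishai et al. (2006). Formulas whose gates receive nearly unanimous inputs were studied by Cohen et al. (2013) and Kozachinskiy and Podolskii (2020). We know of no earlier $p^{\Omega(k)}$ query lower bound for PAC-learning causal trees or read-once formulas of fixed degree $k$.

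## Problem Setup

A *causal tree* is a rooted tree of Boolean variables whose edges point toward the root $R$. Its $p$ leaves are the inputs. Every other node has at most $k$ parents and a conditional probability table (CPT). We write $f(x)=P(R=1\mid x)$. The *leaf set* of a node is the set of inputs under it. The tree is *deterministic* if all CPT entries are 0 or 1.

A learner receives examples $(x,f(x))$, with $x$ drawn from an unknown distribution $P$. It may also make adaptive experiments, each returning the exact value of $f$ at a chosen input. It *learns* a class if, for every target and distribution in the class, with probability at least $9/10$ it outputs a circuit $h$ satisfying
$$\Pr_{x\sim P}\big[\,|h(x)-f(x)|\ge 1/2\,\big]\le 1/10 .$$
Labels of examples do not count as experiments. This asks less than Tadepalli and Russell (2021), so our lower bounds apply to their model.

For a set $A$ of inputs, let $f_{A,x}$ be the function of $A$ obtained by fixing the other inputs as in $x$. We call $x$ the *context*. If $A$ is the leaf set of a node $v$, their Chain Rule of Causal Effects puts every $f_{A,x}$ in $\mathrm{span}\{1,\psi\}$, where $\psi=P(v=1\mid\cdot)$. Their algorithm tests this relation, and their faithfulness assumption says that random examples expose false candidates. We require this of every set $A$, whether or not the algorithm considers it.

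**Definition 1** *A tree is $\alpha$-faithful to $P$ if, for every nonempty $A$ that is not a leaf set and every function $\psi$ of $A$,*
$$\Pr_{x\sim P}\big[f_{A,x}\notin \mathrm{span}\{1,\psi\}\big]\ge\alpha .$$

If P = NP, Occam's razor learns deterministic trees with no experiments at all (Blumer et al. 1987). We therefore need a hardness assumption.

**Assumption 1** *For some constant $c$, no randomized polynomial-time algorithm can do the following. Given membership queries to any formula $F$ of depth $c\log n$ on $n$ variables, output with probability $2/3$ a randomized circuit that agrees with $F$ on a uniform input with probability $2/3$.*

This follows from the existence of pseudorandom functions of logarithmic depth, since a distinguisher can test the circuit on fresh points. Naor and Reingold (2004) construct such functions from the hardness of factoring Blum integers, and also from the decisional Diffie–Hellman assumption. The *subexponential form* of Assumption 1 excludes time $2^{n^\kappa}$ for some $\kappa>0$.

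We may take $F$ to be balanced, by XORing it with a new variable. We may also take it to be a complete binary formula of depth $O(\log n)$ whose leaf labels are fixed, so that only its two-input gates depend on $F$. To arrange this, replace each leaf by a tree of projections over all the variables, and pad with projections.

## Hiding a Small Tree

In this section, we reduce the lower bounds to the construction of a small tree that detects a few altered inputs.

Partition the inputs into *classes*. A *template* is a causal tree whose leaves, called *positions*, are divided into classes of the same sizes. A *placement* is a class-preserving bijection from inputs to positions. An assignment is *clean* if it is constant on each class, in which case its value does not depend on the placement.

Any assignment $x$ can be rounded to a clean one by taking the majority in each class. The inputs changed by this rounding, and the positions they occupy, are *marked*. At most half of each class is marked.

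**Lemma 1** *Suppose each $F$ has a template. Suppose the class sizes, a number $\theta$, and an efficiently samplable distribution $P$ on clean assignments are independent of $F$, and that:*

1. *$f$ can be evaluated efficiently on any clean assignment with one query to $F$.*
2. *With probability at least $1/2$, $P$ draws $E(z)$ for a uniform $z$, where $E$ is an efficient, possibly randomized, encoding with $f(E(z))=F(z)$.*
3. *For every $x$ that is not clean, $f(x)\ne\theta$ with probability at most $\eta$ over a uniform placement.*

*If a learner succeeds for every placement with at most $1/(10\eta)$ experiments, then the task in Assumption 1 can be solved in time polynomial in $p$ and the learner's running time.*

**Proof:** Run the learner within its time and query bounds. Use $F$ to label examples and answer clean experiments, and answer all other experiments with $\theta$. This run does not involve a placement.

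Now draw a uniform placement. By the union bound, with probability at least $9/10$ all the answers were correct, and the run coincides with a real one. So with probability at least $4/5$ the hypothesis $h$ has error at most $1/10$ under $P$. Rounding $h(E(z))$ then predicts $F(z)$ with error at most $1/5$. □

**Definition 2** *Given a deterministic encoding $E$, a template is a $d$-core for $F$ with null value $\theta$ if:*

1. *It outputs $F(z)$ surely on $E(z)$.*
2. *It outputs 1 with probability $\theta$ on every other clean assignment, and also whenever between $1$ and $d-1$ positions of any clean assignment are flipped.*
3. *The number of positions in each class is a multiple of $k$.*

**Lemma 2** *Consider a $d$-core of degree $k$ with $N$ classes and at most $s$ positions, where $1\le d\le k-2$ and $s\ge4k^2N$. For any multiple $L\ge4s$ of $k$, it extends to a template with $L$ positions per class that satisfies the conditions of Lemma 1 with $\eta=2(s/L)^d$. Here $P$ is the distribution of $E(z)$, and we assume that $E$ can be efficiently computed and inverted.*

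**Proof:** Fill each class with *guards*. A guard reads $k$ new positions of that class and outputs 1 exactly when they are equal. A binary tree computes the AND of all guards. A new root copies the core if this AND is 1, and otherwise outputs 1 with probability $\theta$. The first two conditions of Lemma 1 are immediate.

Fix an $x$ that is not clean. If $f(x)\neq\theta$, then each guard is either unmarked or fully marked. There are two possibilities.

First, all guards may be unmarked. Then all marks lie in the core, and there must be at least $d$ of them. Any $d$ given inputs all land in the core with probability at most $(s/L)^d$.

Second, some class may contain a fully marked guard. The marked positions of a class form a uniform subset of a given size. Call such a subset *passing* if it splits no guard and contains at least one. A passing subset leaves at least $(L/2-s)/k\ge L/(4k)\ge d$ guards unmarked. Take the marks on the first $d$ positions of its first fully marked guard, and move them into $d$ distinct unmarked guards. The number of possible results is at least
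$$\binom{\lceil L/(4k)\rceil}{d}k^d\ \ge\ \Big(\frac{L}{4d}\Big)^d .$$
Each result determines the original subset. Indeed, the source is the only split guard with at least two marks, and the destinations are the guards with exactly one. Hence at most a fraction $(4d/L)^d$ of the subsets are passing. Summing over classes gives at most $N(4d/L)^d\le(s/L)^d$. □

## Constructing the Cores

### Deterministic Cores

A deterministic node can report tampering by giving the wrong answer.

**Lemma 3** *For $d=\lfloor (k+2)/4\rfloor$, every $F$ has a deterministic $d$-core of degree $k$, with null value 0 and size $n^{O(\log k)}$.*

**Proof:** Use one class for each variable of $z$. For each node $u$ of $F$, we build a tree that outputs $u(z)$ when unmarked and $1-u(z)$ when it has between $1$ and $d-1$ marks. A single position does this for a variable.

For a gate, take two blocks of $2d-1$ copies of the trees for its two arguments. This uses $4d-2\le k$ parents. The new node applies the gate to the two block majorities, and negates the result if some block is not constant. With between $1$ and $d-1$ marks, between $1$ and $d-1$ parents are wrong. Both majorities are then correct and some block is not constant, as required.

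The core is the AND of $k$ copies of the tree for $F$. With between $1$ and $d-1$ marks, some copy is marked and some copy is not. They disagree, so the output is 0. □

### Probabilistic Cores

The preceding construction loses one factor of two by decoding a majority, and another by sharing the parents between two arguments. We now recover the second factor. A node will report tampering by becoming a fair coin, and at each majority node all parents but one will carry the same value.

**Lemma 4** *For $k\ge5$ and $d=\lfloor (k-1)/2\rfloor$, every $F$ has a $d$-core of degree $k$ with null value $1/2$. Its size and number of classes are $n^{O(\log^2k)}$, and its classes and encoding do not depend on $F$.*

**Proof:** Let $m=\lceil\log_2k\rceil$. For every nonempty $S\subseteq[n]$ with $|S|\le m$, the encoding $E(z)$ has a class with value $z_S=\prod_{i\in S}z_i$. If $|S|\ge2$, write $i=\max S$ and $S'=S\setminus\{i\}$, and add a class with value $y_S=z_{S'}\oplus z_i$.

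Call a tree *brittle for $\varphi$* if it outputs $\varphi(z)$ surely on $E(z)$, and outputs a fair coin when between $1$ and $d-1$ positions of $E(z)$ are flipped. Disjoint subtrees are independent given the inputs, so negations and XORs of brittle trees are brittle.

*Functions of $m$ variables.* Let a node read $k$ positions of the class $z_S$, and output their common value if they agree and a fair coin otherwise. It is brittle for $z_S$. The XOR of two such nodes is brittle for the constant 0. Expanding in monomials over $\mathbb F_2$, every function of $m$ variables has a brittle tree with $O(k^2)$ positions.

*Nearly unanimous functions.* Suppose we have brittle trees for $\varphi_1,\dots,\varphi_{2d+1}$, and for every $z$ at most one $\varphi_i(z)$ differs from $\varphi(z)$. Feed them to a node computing
$$\mathrm{Maj}(u_1,\dots,u_{2d+1})\oplus u_1\oplus\dots\oplus u_{2d+1}.$$
With at most $d-1$ marks, at most $d-1$ parents are coins and at most one other differs from $\varphi(z)$. The majority therefore equals $\varphi(z)$ surely. If there is any mark, the XOR makes the output a fair coin. So the node is brittle for $\varphi\oplus\bigoplus_i\varphi_i$. XORing it with a second copy of each of the $2d+1$ trees gives a brittle tree for $\varphi$.

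*Removing an argument.* Let $\psi$ be a Boolean function of $j$ arguments, where $m<j\le2m$. Let $\lambda$ be the coefficient of the degree-$j$ monomial in its polynomial over $\mathbb F_2$. Choose distinct points $a_1,\dots,a_{2d+1}\in\{0,1\}^j$, which is possible because $2^j>k$. Put
$$\psi_i(u)=\psi(u)\oplus\lambda\cdot[u=a_i].$$
At every point, at most one $\psi_i$ differs from $\psi$. The indicator $[u=a_i]$ has top coefficient 1, so $\psi_i$ has degree less than $j$. Hence $\psi_i$ is an XOR of $j$ functions, each omitting one argument. By the previous step, a brittle tree for $\psi$ can be assembled from at most $2(2d+1)j\le4km$ brittle trees for functions of $j-1$ of its arguments.

*Evaluating the formula.* Any function of $m$ nodes on one level of $F$ is a function of $2m$ nodes on the level below. Removing an argument $m$ times reduces it to at most $(4km)^m$ functions of $m$ nodes on that lower level. After $O(\log n)$ levels we reach functions of $m$ variables. This gives a brittle tree for $F$ of size $(4km)^{O(m\log n)}=n^{O(\log^2k)}$.

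*Checking the encoding.* Let $t=\lfloor (k-1)/3\rfloor$, so that $2t\ge d$ for all $k\ge5$. For each $S$ with $|S|\ge2$, a check node reads $t$ positions from each of the classes $z_{S'},z_i,y_S$, and one from $z_S$. Four words are consistent with the definitions of these classes, and any two differ in at least $2t$ places. The node outputs 0 on these words and a fair coin on all others. It is therefore brittle for 0.

The core is the XOR of the tree for $F$ with $k$ copies of every check. It is brittle for $F$. A clean assignment not of the form $E(z)$ violates some check, by induction on $|S|$. After at most $d-1$ flips, some copy of that check is untouched, so the output is a fair coin. Finally, each class is used a multiple of $k$ times. □

## Query Complexity Analysis

We can now prove the first two lower bounds.

**Theorem 1** *Fix $k\ge5$ and $\gamma>0$. Under Assumption 1, no polynomial-time algorithm learns*

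1. *causal trees of degree $k$ with $p^{\lfloor (k-1)/2\rfloor-\gamma}$ experiments, or*
2. *deterministic causal trees of degree $k$ with $p^{\lfloor (k+2)/4\rfloor-\gamma}$ experiments.*

*Under the subexponential form, let $k=k(p)$ be efficiently computable with $5\le k\le\log_2p$. Then no algorithm running in time $p^{O(k)}$ learns causal trees of degree $k$ with $p^{(1-\gamma)\lfloor (k-1)/2\rfloor}$ experiments.*

**Proof:** Apply Lemma 2 to the core of Lemma 4 or Lemma 3. In the latter case $\theta=0$, so the whole tree is deterministic. We have $p=NL$ and $Ns=n^{O(\log^2k)}$. Lemma 1 applies to any learner making at most
$$\frac1{10\eta}=\frac{p^d}{20(Ns)^d}$$
experiments. For fixed $k$, take $L=kn^b$. If the constant $b$ is large enough, this quantity exceeds $p^{d-\gamma}$. Since $p$ is polynomial in $n$, the learner contradicts Assumption 1.

For growing $k$, take $p=2^{\lceil n^{\kappa/3}\rceil}$. Let $L$ be the largest multiple of $k$ with $NL\le p$, and let the tree ignore the leftover inputs. Then $Ns=2^{O(\log^3n)}=p^{o(1)}$, so $1/(10\eta)\ge p^{(1-\gamma)d}$ for large $n$. The running time is $p^{O(k)}=2^{O(n^{2\kappa/3})}$, a contradiction. □

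Equivalence queries can be simulated with labeled examples (Angluin 1988). So the second bound also applies to the membership queries of any polynomial-time exact learner for read-once formulas with gates of fan-in $k$.

The trees in the first bound answer $1/2$ whenever between $1$ and $\lfloor (k-3)/2\rfloor$ inputs of an example are changed. The next theorem shows that slightly increasing this radius destroys the hardness. Thus no better core of this kind can raise the exponent beyond $k/2+O(1)$.

**Theorem 2** *Let $k\ge2$ and $D=\lfloor k/2\rfloor+1$. Consider a causal tree of degree $k$ and a set $X$ of assignments. Suppose that for each $x\in X$ we have $f(x)\in\{0,1\}$, and $f(y)=1/2$ for every $y$ at Hamming distance between $1$ and $D$ from $x$. Then $f$ agrees on $X$ with a polynomial of degree at most $k$ over $\mathbb F_2$. Under any distribution on $X$, it can be learned in time $p^{O(k)}$ without experiments.*

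**Proof:** We may assume $p\ge2$ and, after composing CPTs, that every non-leaf node has at least two parents. Write $v(x)=P(v=1\mid x)$. This is a multilinear function $g_v$ of the probabilities $u(x)$ of the parents $u$ of $v$.

Fix $x\in X$. With the inputs outside $v$ fixed, $f$ is an affine function of the probability of $v$. It is not constant, because every single flip changes $f$. So there is a number $\mu_v(x)\ne v(x)$ such that any $1$ to $D$ flips under $v$ give $v$ the probability $\mu_v(x)$. For a leaf, $\mu_v(x)=1-x_v$.

Flipping one leaf under each of up to $D$ parents moves those parents to their values $\mu_u(x)$. By multilinear interpolation, there is a number $w_v(x)$ such that
$$g_v(y)=\mu_v(x)+w_v(x)\prod_u\big(y_u-\mu_u(x)\big)\tag{1}$$
for every real vector $y$ that differs from $(u(x))_u$ in at most $D$ coordinates.

We claim that $\mu_v$ is constant on $X$ for every non-leaf $v$. Take $x,x'\in X$ and use induction from the leaves. It suffices to find a $y$ at which (1) holds for both $x$ and $x'$ and both products vanish.

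If $v$ has a non-leaf parent $u$, set $y_u=\mu_u$. Take half of the other coordinates from $x$ and half from $x'$. Then $y$ is within $1+\lceil (k-1)/2\rceil=D$ of both parent vectors.

If all parents are leaves, take a Boolean $y$ distinct from both parent vectors and within $D$ of each. A midpoint works if they are at distance at least two. Otherwise flip a coordinate on which they agree. This proves the claim.

Now suppose $x$ and $x'$ agree on the leaf parents of $v$, so that all the $\mu_u$ agree. Take half of the coordinates of $y$ from each. The product in (1) is nonzero, so $w_v(x)=w_v(x')$. Thus $w_v$ depends only on the leaf parents of $v$.

Expanding (1) from the root now expresses $f(x)-1/2$ on $X$ as a product of nonzero factors, each depending on at most $k$ inputs. Its sign determines $f(x)$. Hence $f$ is an XOR of functions of $k$ inputs. Gaussian elimination finds a polynomial of degree at most $k$ consistent with the sample, and Occam's razor completes the proof. □

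## Faithful Trees

The trees above are not faithful, since an AND of guards can be regrouped arbitrarily. We now make three changes. Random masks make the latent values vary across examples. Extra table entries prevent a block of parents from behaving like one node. Additional negative examples expose the upper part of the tree, while remaining useless as starting points for experiments.

### The Construction

Fix $k\ge40$. Let $d=\lfloor k/10\rfloor-1\ge3$ and $r=2d+2$, so that $5r\le k$. Let $J=\lceil2\log_2n\rceil$ and $W=n^b$ for a large constant $b$.

The top of the template is a complete ternary tree with $J$ levels of *selectors*. Below it are $3^J$ subtrees called *cells*. A *configuration* $\lambda$ is a string of $O(J)$ bits. It names at most one cell as *off*, and gives each selector level a mode in $\{0,1,2,3\}$. In mode 0 a selector computes the AND of its three branches. In mode $j>0$ it ignores branch $j$ and computes the AND of the other two.

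The *default* configuration has no cell off and all modes 0. Let $\Lambda$ consist of the configurations with one cell off and at most one nonzero mode, such that no selector ignores the branch containing that cell. Cell $\ell$ will evaluate
$$\Phi_\ell(z,\lambda)=F(z)\wedge[\lambda\text{ is the default or lies in }\Lambda]\wedge[\ell\text{ is not off}].$$
This formula has depth $O(\log n)$, and we give it a fixed complete shape as before.

A cell is the smallest complete $d$-ary tree with at least $2nW$ *guard nodes*. Under each lowest guard node are $d$ copies of a tree of *formula nodes* for $\Phi_\ell$. Number the formula and guard levels by height $t=1,\dots,H$, so that $H=O(\log n)$.

Take bits $\omega_0,\dots,\omega_{H-1}$ and define the masks
$$\beta_0=\omega_0,\qquad \beta_t=\omega_0\oplus\omega_t\quad(0<t<H),\qquad\beta_H=0 .$$
A node of height $t$ *says* $a$ if its value is $a\oplus\beta_t$. There is one class for each $\omega_t$, and one for each bit of $(z,\lambda)$ XORed with $\omega_0$. Clean assignments thus correspond to triples $(z,\lambda,\omega)$. For large $n$ there are $N\le2n$ classes.

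The parents of a node consist of *blocks* of size $r$ and possibly some *single* parents. Each node has a *rule* and an *alarm*, and computes any masks or modes from its own block values.

- A formula node of height $t$ has a block of $r$ copies of each of its two subformula trees. It also has a block of each of the classes $\omega_0,\omega_{t-1},\omega_t$. Its rule says the result of applying the gate to what the subformulas say. Its alarm is the opposite value.
- A guard node of height $t$ has $d$ single parents, and a block of each of $\omega_0,\omega_{t-1},\omega_t$ that exists. It has one further block of a *watched* class. Its rule says 1 exactly when all its single parents say 1. Its alarm says 0. Watched classes are assigned cyclically, so each class is watched at least $W$ times in each cell.
- A selector has three single parents, and blocks of $\omega_0$ and of the two classes holding its level's mode. Its rule is given above, and its alarm is 0.

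Every node has at most five blocks and at most $5r$ parents. Call an $r$-bit string *balanced* if it has weight $r/2$. At least $\binom74=35$ balanced strings begin with 0. Fix an injection $\pi$ from $\{0,1\}^4$ into these strings, and pad shorter arguments with zeros. Every CPT is defined by four rows.

1. If all blocks are constant, the parent vector is *regular*, and the node follows its rule.
2. If the blocks are at total distance between $1$ and $d-1$ from constant blocks, it outputs the alarm for those constants.
3. If exactly one block is not constant, and that block equals $\pi$ of the values of the other blocks, the vector is *special*. A selector then outputs the AND of its single parents, and any other node outputs 1.
4. Otherwise it outputs 0.

Under $P$, the strings $z$ and $\omega$ are uniform. The configuration is the default with probability $1/2$ and is otherwise uniform in $\Lambda$. A clean assignment has output 1 exactly when $\lambda$ is the default and $F(z)=1$. These *positive* examples have total probability $1/4$.

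### Bounding the Value of an Experiment

**Lemma 5** *For every $x$ that is not clean, $f(x)=1$ with probability at most $p^{1-d}n^{C}$ over the placement, for large $n$. The constant $C$ does not depend on $b$.*

**Proof:** Let $\rho\le1/2$ be the largest marked fraction of a class.

Suppose first that $\rho<1/W$. Partition the positions into groups: the leaf set of each lowest guard node, and the blocks of each other guard node or selector. Each group has at most $s=n^{O(1)}$ positions, and $W\le p\le Wn^{O(1)}$, with constants independent of $b$. Some group receives $d$ marks with probability at most $ps^{d-1}W^{-d}$, which is within the claimed bound.

Otherwise, as in Lemma 3, a formula node is wrong exactly when its subtree is marked. Each lowest guard node has an unmarked formula copy among its $d$ copies, and any guard node with a marked block says 0. So cell $\ell$ outputs 1 only if it is unmarked and $\Phi_\ell=1$. A selector with a marked block outputs 0, and the others use the modes of the rounded assignment. In the default configuration, any mark thus forces the root to 0. In any other configuration the root is 0 even without marks, and by monotonicity it remains 0.

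Suppose next that $\rho\ge1/W$. Temporarily mark each position independently, with probability equal to the marked fraction of its class. In a given cell, some guard node has a marked block with probability at least $1-(1-1/W)^W\ge1/2$. Condition on the set of such nodes, and choose one closest to the root.

That node has exactly one mark in its blocks with conditional probability at least $2^{-k}$, since each position after its first marked one is unmarked with probability at least $1/2$. It then says 0, and so does every guard node above it. Hence the cells independently output 1 with probability at most $1-2^{-k-1}$.

Given its blocks, a selector can output 1 only if two particular single parents are 1. So, given all selector blocks, the root needs $2^J\ge n^2$ particular cells to output 1. This has probability at most $\exp(-n^2/2^{k+1})$.

Finally, condition on every class having its true number of marks. This recovers the uniform placement. Each such number is the most likely value of its binomial distribution, so conditioning costs a factor of at most $(p+1)^N=e^{O(n\log n)}$. The resulting probability is $e^{-\Omega(n^2)}$. □

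### Verifying Faithfulness

**Lemma 6** *For every placement, the tree is $\alpha$-faithful to $P$ with $\alpha=1/(4|\Lambda|)$.*

**Proof:** Fix a nonempty $A$ that is not a leaf set. Say that examples $x,x'$ *conflict* if $1,f_{A,x},f_{A,x'}$ are linearly independent. Then, for any $\psi$, at least one of the two functions lies outside $\mathrm{span}\{1,\psi\}$.

Write $x^\sigma$ for the example obtained by complementing a bit $\sigma\in\{\omega_0,\dots,\omega_{H-1}\}$ while keeping $z$ and $\lambda$. Write $x^\lambda$ for the example obtained by changing the configuration to $\lambda$. We establish one of two statements:

- There are $\sigma,\tau$ such that, for every positive $x$, two of $x,x^\sigma,x^\tau,x^{\sigma\tau}$ conflict.
- There is a $\lambda\in\Lambda$ such that every positive $x$ conflicts with $x^\lambda$.

The probability in Definition 1 is then at least $1/16$ or $1/(4|\Lambda|)$, respectively. Either suffices, since $|\Lambda|\ge4$.

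We use two facts about positive examples. First, flipping any one parent changes any node, so flipping any node changes all nodes above it. In particular, $f_{A,x}$ is not constant. Second, for fixed $z$, the value of each node is a constant plus a linear *form* in $\omega$ over $\mathbb F_2$. The form is some $\omega_t$ at a leaf, $\beta_t$ at height $t$, and zero at a selector. The nonzero forms along any path to the root are distinct.

Call the maximal nodes whose leaf sets lie in $A$ the *members* of $A$. There are at least two, and assignments to $A$ can set their values independently. Let $v$ be a lowest node with at least two members under it. Its leaf set is not contained in $A$. Let $B$ be the set of parents $i$ of $v$ whose subtrees contain a member, and let $u_i$ be that unique member. Thus $|B|\ge2$.

The following test establishes a conflict. Let $x$ be positive and let $f_{A,x'}$ be nonconstant. *If two settings of the $u_i$ give $v$ different values in context $x$ and equal values in context $x'$, then $x$ and $x'$ conflict.* Indeed, with the rest of $A$ fixed as in $x$, the function $f_{A,x}$ separates two assignments that $f_{A,x'}$ does not.

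Let $g$ be the table of $v$, and let $c,c'$ be its parent vectors at $x,x^\sigma$. Identify sets with their indicator vectors. Put
$$\Delta_\sigma=\{i\in B:\sigma\text{ occurs in the form of }u_i\},\qquad e_\sigma=c\oplus c'\oplus\Delta_\sigma .$$
Both depend only on the forms, and not on $x$. Set the members as in $x$, and then flip those indexed by $T\subseteq B$. The parent vector of $v$ becomes $c\oplus T$ in context $x$, and $c\oplus e_\sigma\oplus T$ in context $x^\sigma$. We consider four cases in order.

**Case 1: some $e_\sigma$ contains part, but not all, of a block.** Then $y=c\oplus e_\sigma$ is not regular. It has at most one regular neighbor, so we can choose $i\in B$ such that $y'=y\oplus\{i\}$ is not regular either. Since $g(c)\neq g(c\oplus\{i\})$, it suffices to have $g(y)=g(y')$.

Let $\tau=\omega_t$ if $v$ is a formula or guard node of height $t<H$, and let $\tau=\omega_0$ otherwise. Replacing $x$ by $x^\tau$ complements a nonempty set of whole blocks of $y$ and $y'$, and possibly their single parents. We show that $g(y)=g(y')$ holds before or after this replacement.

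Suppose one of the two vectors falls under row 2. Then both are within distance $d$ of the same constant blocks, so each receives the corresponding alarm or 0. The alarm is either identically 0 or is complemented by the replacement. So both values are 0 on one of the two occasions.

Otherwise both values are 0 unless one vector is special. A special vector ceases to be special after the replacement, because either its balanced block now begins with 1 or the argument of $\pi$ has changed. The other vector either has the same blocks, or fails to have exactly one nonconstant block that is balanced. So after the replacement both fall under row 4.

Members under a block have nonzero forms. Hence, if $B$ contains part but not all of a block, so does some $\Delta_\sigma$, and Case 1 applies. From now on, each block lies inside $B$ or outside it.

**Case 2: $B$ contains a block, and some $e_\sigma$ is nonempty.** Suppose $e_\sigma$ contains a whole block. Choose $T$ inside a block of $B$ so that $c\oplus T$ is special. Choose $T'$ to give the same block a balanced string that is neither a value of $\pi$ nor the complement of one. In context $x$, these settings give 1 and 0. In context $x^\sigma$, both fall under row 4.

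If $e_\sigma$ contains only single parents, then $c\oplus e_\sigma$ gives the alarm value. It still does so when one block parent in $B$ is flipped, and the test applies.

**Case 3: $B$ contains no block, and some $u_i$ has a nonzero form.** Choose $\sigma$ with $\Delta_\sigma\ne\emptyset$, and $i\in B$ with $\Delta_\sigma\ne\{i\}$. Both $c'\oplus\Delta_\sigma$ and $c'\oplus\Delta_\sigma\oplus\{i\}$ have a wrong single parent, so both give the alarm value. The test applies with $T=\emptyset$ and $T=\{i\}$.

**Case 4: none of the above.** One possibility is that $B$ contains no block and every $u_i$ has form zero. The other is that $B$ contains a block and every $e_\sigma$ is empty. In that event, every parent outside $B$ has form zero, and each $u_i$ either is the parent $i$ itself or has form zero. Since the leaf set of $v$ is not contained in $A$, either possibility gives $v$ a parent of form zero. So $v$ is a selector. We choose $\lambda\in\Lambda$ as follows.

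- *$B$ contains no block.* Take distinct $i,j\in B$. Switch off a cell in the subtree of $u_i$, and let the level of $v$ ignore branch $j$. Flipping $u_j$ changes $v$ in context $x$ but not in context $x^\lambda$.
- *$B$ contains all blocks but misses a single parent $j$.* Switch off a cell in branch $j$, and leave all modes 0. Flipping one block parent changes $v$ in context $x$ but not in context $x^\lambda$.
- *$B$ contains all parents.* Then some $u_j$ of form zero lies strictly under the single parent $j$. Its child is a selector whose blocks lie outside $A$. Give that selector's level the mode that ignores $u_j$. In another branch of $v$, switch off a cell that this mode does not ignore. Flipping $u_j$ changes $v$ in context $x$ but not in context $x^\lambda$.

It remains to check that $f_{A,x^\lambda}$ is not constant. We have $f(x^\lambda)=0$. In the first situation, setting $u_i$ to 1 gives output 1. In the other two, so does resetting the blocks of $v$ to ignore the branch containing the cell that is off. □

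**Theorem 3** *Fix $k\ge40$ and $\gamma>0$. Under Assumption 1, no polynomial-time algorithm learns deterministic, $p^{-\gamma}$-faithful causal trees of degree $k$ with $p^{k/10-3}$ experiments.*

**Proof:** Let $E(z)$ use the default configuration and a uniform $\omega$. By Lemma 5, the conditions of Lemma 1 hold with $\theta=0$ and $\eta=p^{1-d}n^C$. We have $p\ge n^b$, $d-1\ge k/10-2.9$, and $|\Lambda|\le3^J(3J+1)=O(n^4)$. For a large constant $b$, it follows that $1/(10\eta)\ge p^{k/10-3}$, and Lemma 6 gives $\alpha\ge p^{-\gamma}$. Since $p$ is polynomial in $n$, such a learner contradicts Assumption 1. □

## Conclusions and Future Work

Under a standard cryptographic assumption, efficient learning of causal trees of degree $k$ requires $p^{\Omega(k)}$ experiments. This holds even when the oracle is exact and the tree is deterministic and faithful. The exponents of Tadepalli and Russell (2021) and of Bshouty, Hancock, and Hellerstein (1995) can therefore be improved by at most a constant factor.

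We have not determined the best constants. Theorem 2 shows that our method stops at $k/2$, but it is not a learning algorithm for general trees. We conjecture that $p^{k/2+O(1)}$ experiments always suffice. It is also open whether determinism or faithfulness really lowers the optimal exponent.
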